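\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assmpt}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\OO}{\mathcal O}
\newcommand{\NN}{\mathcal N}
\newcommand{\pp}{\mathfrak p}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{A Global Converse of the Discrete-time Blended Dynamics Theorem\\ for Analytic Functions of the Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blended dynamics theorem turns a contractive average of node dynamics into an initialization-free distributed algorithm.
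We determine which computations can be designed in this way, among tasks in which the data lie in a compact box and each output depends on the agent's own datum and, analytically, on the distribution of all data.
Suppose that, for every network size and every accuracy, such a task is solved on a path by some continuous initialization-free algorithm with an equilibrium that depends continuously on the data, and that the number of reals sent over a link per step is bounded.
We prove that the task is then solved exactly by a single finite-dimensional blended dynamics, whose node dynamics are contractions given by one rule for all agents and all network sizes.
This holds for all data, with no genericity or constant-rank assumption.
Both properties are equivalent to boundedness of the rank of a Hessian.
If the rank is unbounded, solving the weighted task to arbitrary accuracy on a path of $N$ agents takes at least $(N-7)/3$ reals on some link, for infinitely many $N$.
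The proof rests on a finiteness theorem for holomorphic functions on a Hilbert space whose Hessian has bounded rank.
It does not bound the dimension of the blended dynamics in terms of that rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

A distributed algorithm is initialization-free if it reaches the right answer from every initial state.
Agents can then join, leave, or change their data while it runs.
The blended dynamics approach \citep{JK16,JL20} is a systematic way to obtain such algorithms.
In its discrete-time version, due to \citet{KLLS22}, every agent applies its node dynamics $f_i$ once and then averages with its neighbors $K-1$ times.
For a row-stochastic weight matrix $W$, one period reads
\begin{equation}\label{eq:multistep}
x_i[t+1]=\sum_{j=1}^N [W^{K-1}]_{ij}\,f_j(x_j[t]),\qquad i\in\NN:=\{1,\dots,N\}.
\end{equation}
Let $W$ be primitive, with left Perron vector $q$ of unit sum.
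If the blended dynamics
\begin{equation}\label{eq:blended}
s[t+1]=\sum_{i=1}^N q_i f_i(s[t])
\end{equation}
is contractive, then all agents follow it with an error that vanishes as $K\to\infty$.
Designing an algorithm thus reduces to finding a contractive system \eqref{eq:blended} whose equilibrium encodes the answer.
\citet{KLLS22} found such systems for several problems, and \citet{HSL26} showed how to implement a prescribed blended dynamics with one coupling step per iteration.

In these works the blended dynamics is found by insight, and the theory does not say whether one exists for a given task.
The form \eqref{eq:blended} looks restrictive.
A general algorithm may route different messages along different links, use large memories, and be tailored to the network, whereas \eqref{eq:blended} only averages.
We therefore ask whether a task that has any initialization-free algorithm with messages of bounded dimension also has a blended dynamics.
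For plug-and-play operation, the answer has to be one rule that is valid for every $N$ and for all data.
A rule valid only near a nominal data set would need to be redesigned when the data change.

Several earlier results bear on this question.
\citet{Abelson80} bounded the number of real messages of an exact smooth protocol from below by the rank of a mixed Hessian.
Related bounds appear in mechanism design \citep{HR06} and in algebraic communication complexity \citep{BDHLM26}.
In demand theory, \citet{FL25} relate a low rank of cross effects to the existence of a few aggregator functions.
The functions computable in networks have been studied for consensus flows \citep{Cortes08} and for anonymous finite automata \citep{HOT11}.
Closest in spirit are results for discrete data streams, where general algorithms are converted into tree aggregation \citep{FMSSS10} or into linear sketches \citep{LNW14}.
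None of these works produces a contractive averaged dynamics from a general algorithm.

In this paper we answer the question for tasks that depend analytically on the distribution of the data.
Theorem~\ref{thm:main} shows that three properties are equivalent: the task has algorithms with bounded message dimension, a certain Hessian has bounded rank, and one blended dynamics solves the task exactly for all $N$ and all data.
When the agents carry weights, there is also a gap, because a sublinear message dimension already implies a bounded one.

The main difficulty comes from the data at which the rank of the Hessian drops.
Such data can be quite ordinary, for instance samples with zero mean (Section~\ref{sec:singular}), and the implicit function theorem fails at them.
Moreover, since all $N$ are treated together, the distribution ranges over an infinite-dimensional set, where the ring of analytic germs is not Noetherian.
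Theorem~\ref{thm:finite} supplies the finiteness that is needed, and it is the main technical contribution.

\subsection{Notation and useful facts}

We write $\mathcal L(E,V)$ for the bounded linear maps from $E$ to $V$, and $E^*$ for the dual of $E$.
A map between Hilbert spaces is analytic if it is locally a norm-convergent power series.
A real analytic map extends locally to a holomorphic map of the complexifications.
The Hessian $D^2F(\sigma)$ of a scalar function is viewed both as a symmetric bilinear form and as a map $E\to E^*$.
A \emph{minor} is a function $\sigma\mapsto\det\big(D^2F(\sigma)[\xi_i,\xi_j']\big)$ with fixed vectors $\xi_i,\xi_j'$.
By the identity theorem, an analytic function on a connected open set is either zero or nonzero on a dense subset.

\begin{lem}[Borsuk--Ulam]\label{lem:BU}
A continuous map from a sphere about the origin of $\R^{d+1}$ to $\R^d$ takes equal values at some pair of points $v$ and $-v$.
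\end{lem}

\begin{lem}[\citealp{Mujica86,Ramis70}]\label{lem:hilbert}
Let $E$ be a complex Hilbert space.
\begin{enumerate}[1)]
\item A bounded function on an open subset of $E$ is holomorphic if its restriction to every finite-dimensional subspace is.
\item Let $\varphi(\tau,\sigma)$ be holomorphic near the origin of $\C\times E$, with $\varphi(0,0)=0$ and $\varphi(\cdot,0)\not\equiv0$. Then $\varphi$ is a nonvanishing germ times a Weierstrass polynomial, i.e., a monic polynomial in $\tau$ whose other coefficients are holomorphic in $\sigma$ and vanish at $0$.
\end{enumerate}
\end{lem}

\begin{lem}[\citealp{Chirka89,GR79,GR84}]\label{lem:scv}
The following hold in finite dimensions.
\begin{enumerate}[1)]
\item The common zero set of any family of holomorphic functions is analytic, and so is the closure of the difference of two analytic sets.
\item Let $\Gamma\ni0$ be an analytic set of pure codimension $l$. A linear subspace whose intersection with $\Gamma$ has $0$ as an isolated point lies in an $l$-dimensional subspace with the same property.
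\item Let $D$ be a domain, and let $\Gamma$ be an analytic subset of the product of $D$ and a ball, of pure dimension $\dim D$. If $\Gamma\to D$ is proper, it is a finite branched covering, and symmetric polynomials in its sheets extend holomorphically to $D$.
\item The direct image of a coherent sheaf under a proper holomorphic map is coherent. Over a relatively compact polydisc, the subsheaf generated by any family of global sections of a coherent sheaf is generated by finitely many members of the family. Every section of this subsheaf over the polydisc is a combination of those members with holomorphic coefficients.
\end{enumerate}
\end{lem}

\section{Converse Blended Dynamics Theorem}\label{sec:main}

Agent $i$ holds a datum $u_i$ in a compact box $U\subset\R^m$ with nonempty interior, and a weight $a_i>0$, such as a sample size.
It has to compute
\begin{equation}\label{eq:task}
y_i=\big\langle c(u_i),\,G(\mu)\big\rangle,\qquad
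\mu=\sum_{j=1}^N q_j\,b(u_j),\qquad q_j=\frac{a_j}{a_1+\dots+a_N}.
\end{equation}
Here $b:U\to\HH$ and $c:U\to\HH'$ take values in real Hilbert spaces.
These may be infinite-dimensional, so $\mu$ can encode the whole distribution of the data.
The choice $\HH'=\R$, $c=1$ gives a common output $y_i=G(\mu)$.
Vector outputs are handled one component at a time.
We call \eqref{eq:task} the \emph{weighted task}, and its restriction to $a_1=\dots=a_N=1$ the \emph{unweighted task}.
Let $\MM$ be the closed convex hull of $b(U)$, which is compact.

\begin{assmpt}\label{ass:task}
The maps $b$ and $c$ are of class $C^2$, and $G:\OO\to\HH'$ is analytic on an open convex set $\OO\supset\MM$.
The differences $b(u)-b(u')$ span a dense subspace of $\HH$, and the vectors $c(u)$ span a dense subspace of $\HH'$.
\end{assmpt}

The second sentence is only a normalization.
It is achieved by translating $b$, restricting $G$, and projecting the values of $G$.

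We compare the blended dynamics with general algorithms of the form
\begin{equation}\label{eq:alg}
m_{ij}=M_{ij}(u_i,a_i,x_i)\in\R^{d_{ij}},\qquad
x_i^+=\Phi_i\big(u_i,a_i,x_i,(m_{ji})_j\big),\qquad
\hat y_i=h_i(u_i,a_i,x_i),
\end{equation}
where $m_{ij}$ is the message from $i$ to its neighbor $j$.
The state $x_i$ has any finite dimension.
The maps are continuous and otherwise arbitrary.
In particular, they may depend on the agent, on the network, and on the required accuracy.
The \emph{load} of \eqref{eq:alg} is the maximum of $d_{ij}+d_{ji}$ over the links.

\begin{defn}\label{def:solve}
The algorithm \eqref{eq:alg} \emph{solves the task to accuracy $\epsilon$} if
\begin{enumerate}[(i)]
\item $\limsup_{t\to\infty}|\hat y_i[t]-y_i|\le\epsilon$ for all $i$, all data, and all initial states, and
\item it has an equilibrium that depends continuously on the data.\footnote{Condition (ii) is automatic if, for each choice of data, all trajectories converge to one point. Indeed, every point of a closed ball about this limit enters the interior of the ball at some positive time. By compactness, every point of the ball still returns to the ball when the data change slightly, so the new limit lies in the ball.}
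\end{enumerate}
\end{defn}

The quantity that decides solvability is the \emph{rank of the task},
\begin{equation}\label{eq:rank}
r:=\sup_{(\nu,\zeta)\in\OO\times\HH'}\rank D^2F(\nu,\zeta),\qquad F(\nu,\zeta):=\langle\zeta,G(\nu)\rangle .
\end{equation}
For a common output, $r$ differs by at most two from the supremum of $\rank D^2G$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:task}, the following statements are equivalent.
\begin{enumerate}[(a)]
\item There is $d$ such that, for every $N$ and every $\epsilon>0$, some algorithm of load at most $d$ solves the unweighted task to accuracy $\epsilon$ on the path with $N$ nodes.
\item For every sufficiently large $N$ and every $\epsilon>0$, some algorithm of load less than $(N-7)/3$ solves the weighted task to accuracy $\epsilon$ on the path with $N$ nodes.
\item The rank $r$ is finite.
\item There are an integer $n$ and bounded continuous maps $f:U\times\R^n\to\R^n$ and $h:U\times\R^n\to\R$ with the following properties. Both maps are smooth in $s\in\R^n$, $h$ is Lipschitz in $s$ uniformly in $u$, and
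\begin{equation}\label{eq:contr}
\|f(u,s)-f(u,s')\|\le\tfrac12\|s-s'\|,\qquad\forall u,s,s'.
\end{equation}
For every $N$, all data, and all weights, the equilibrium $s^*$ of
\begin{equation}\label{eq:bd}
s[t+1]=\sum_{i=1}^N q_i f(u_i,s[t])
\end{equation}
satisfies $h(u_i,s^*)=y_i$ for all $i\in\NN$.
\end{enumerate}
\end{thm}

Statement (a) allows a different approximate algorithm for every $N$ and $\epsilon$, and asks for it only on a path.
Statement (d) gives one exact rule that uses neither $N$ nor the identities of the agents.
Every task can be solved on a path with load $(m+1)N$ by forwarding all data.
Hence, by (b), a weighted task that has no blended dynamics as in (d) needs a fixed fraction of this trivial load for infinitely many $N$.

\begin{rem}
\citet{KLLS22} allow unstable node dynamics whose average is contractive.
Any such design of dimension $n$ that is continuous in the data gives an algorithm of load $2n$ on a path.
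One sends $s$ in one direction and the partial sums in the other, with delays chosen so that all terms of a sum use the same $s$.
By Theorem~\ref{thm:main}, therefore, neither unstable nodes nor knowledge of $N$ enlarges the class of tasks \eqref{eq:task} that can be solved in bounded dimension.
\end{rem}

\begin{rem}
The dimension $n$ depends only on the task, but our proof does not bound it in terms of $r$ or $d$.
Quantities that depend on the graph itself, such as PageRank, are not of the form \eqref{eq:task}.
Some regularity of \eqref{eq:alg} is indispensable, since a discontinuous map can pack any number of reals into one.
\end{rem}

We now explain how the blended dynamics is built.
The remaining proofs are in the Appendix.
The idea is to replace $\mu$ by a point $s^*$ of a fixed finite-dimensional subspace with $G(s^*)=G(\mu)$.
The directions along which this is possible come from a classical property of developable hypersurfaces \citep{HN59}, which we prove in the form we need.

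\begin{lem}\label{lem:leaf}
Let $F$ be analytic on an open convex subset $\Omega$ of a real or complex Hilbert space, and let $r<\infty$ be the maximal rank of $D^2F$.
Call $\sigma\in\Omega$ \emph{regular} if $\rank D^2F(\sigma)=r$, and for such $\sigma$ put $L(\sigma):=\sigma+\ker D^2F(\sigma)$.
Then the regular points form a dense open set, and $DF$ is constant on $L(\sigma)\cap\Omega$.
Every $\sigma'\in L(\sigma)\cap\Omega$ is regular, with $L(\sigma')=L(\sigma)$.
\end{lem}

Near a regular point, any direction can be moved into the kernel by a correction from a fixed $r$-dimensional subspace.
Near other points this correction may blow up, and the kernel need not have a limit.
The next theorem shows that a larger subspace, still of finite dimension, removes the singularity.

\begin{thm}\label{thm:finite}
Let $F$ be holomorphic near a point $\sigma^0$ of a complex Hilbert space $E$, and let the rank of $D^2F$ be bounded.
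Then there are a finite-dimensional subspace $V\subset E$ and a holomorphic map $A$ from a neighborhood of $\sigma^0$ to $\mathcal L(E,V)$ such that
\[
D^2F(\sigma)\,A(\sigma)=D^2F(\sigma).
\]
\end{thm}

Patching these local maps gives an exact invariance of $G$.

\begin{lem}\label{lem:inv}
Let Assumption~\ref{ass:task} hold and $r<\infty$.
Then there are $\rho,\Lambda>0$, a finite-dimensional subspace $V_0\subset\HH$, and a smooth map $A:\HH\to\mathcal L(\HH,V_0)$ with $\|A\|\le\Lambda$ and $\|DA\|\le\Lambda$, such that the $\rho$-neighborhood of $\MM$ lies in $\OO$ and
\begin{equation}\label{eq:inv}
G\big(\nu+e-A(\nu)e\big)=G(\nu)
\end{equation}
whenever $\dist(\nu,\MM)<\rho$ and $\nu+e-A(\nu)e\in\OO$.
\end{lem}

With this lemma we prove that (c) implies (d).
Choose $\eta>0$ with $\Lambda\eta\le1/2$ and $(1+\Lambda)\eta\le\rho/2$.
Since $b(U)$ is compact, there is a finite-dimensional subspace $V\supset V_0$ whose orthogonal projection $\Pi$ satisfies $\|b(u)-\Pi b(u)\|\le\eta$ on $U$.
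Identify $V$ isometrically with $\R^n$ and define
\begin{equation}\label{eq:design}
f(u,s):=\Pi b(u)+A(s)\big(b(u)-\Pi b(u)\big).
\end{equation}
This map is bounded and satisfies \eqref{eq:contr}.
With $e:=\mu-\Pi\mu$, the equilibrium of \eqref{eq:bd} obeys $s^*=\Pi\mu+A(s^*)e$, that is,
\[
\mu=s^*+e-A(s^*)e .
\]
Since $\|e\|\le\eta$, we have $\|s^*-\mu\|\le\rho/2$, and \eqref{eq:inv} yields $G(s^*)=G(\mu)$.
Finally, put $h(u,s):=\chi(s)\langle c(u),G(s)\rangle$, where $\chi$ is smooth, has compact support in $V\cap\OO$, and equals one where $\dist(s,\MM)\le\rho/2$.
This proves (d).

The first term of \eqref{eq:design} is a truncated expansion, which alone would give only an approximation.
The second term feeds the truncation error back and makes the result exact.
Since every node is a contraction, the multi-step implementation has a uniform error bound.

\begin{cor}\label{cor:multi}
Let $f$ and $h$ be as in Theorem~\ref{thm:main}(d).
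There is a constant $C$, depending only on $f$ and $h$, with the following property.
Let $W$ be any primitive row-stochastic matrix, and let $y_i$ be given by \eqref{eq:task} with $q$ the left Perron vector of $W$.
Then, for all $K\ge1$, all data, and all initial states, the solution of \eqref{eq:multistep} with $f_j=f(u_j,\cdot)$ satisfies
\[
|h(u_i,x_i[t])-y_i|\le C\big(2^{-t}+\delta_K\big),\qquad\forall t\ge1,\ i\in\NN,
\]
where $\delta_K:=\max_i\sum_j\big|[W^{K-1}]_{ij}-q_j\big|$ tends to zero as $K\to\infty$.
\end{cor}

In particular, doubly-stochastic weights solve the unweighted task.
The network enters the design only through the choice of $K$.

\section{Network Synthesis with Examples}\label{sec:examples}

Theorem~\ref{thm:main} reduces the existence of a design to the computation of a second derivative.
We give one positive application, one task with singular data, and one impossibility result.

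\subsection{Estimating Equations without Monotonicity}

Let $\Theta\subset\R^l$ be a compact box, and let $\psi(u,\theta)\in\R^l$ and $\phi(u,\theta)\in\R$ be analytic near $U\times\Theta$.
Suppose that, for every probability measure $\pi$ on $U$, the equation $\int\psi(u,\theta)\,d\pi(u)=0$ has exactly one solution in $\Theta$, which is interior and has a nonsingular Jacobian.
The task is
\[
y_i=\phi(u_i,\theta^*),\qquad\text{where}\quad\sum_j q_j\psi(u_j,\theta^*)=0 .
\]
Likelihood equations and market-clearing conditions have this form.
The natural node dynamics $\theta\mapsto\theta-\alpha\psi(u_i,\theta)$ need not have a contractive average, since no monotonicity is assumed.

Let $\HH'$ consist of the square-integrable holomorphic functions on a thin complex neighborhood of $\Theta$ that are real on $\Theta$, and let $\HH=(\HH')^l$.
Put $b(u)=\psi(u,\cdot)$ and $c(u)=\phi(u,\cdot)$.
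Each $\nu$ near $\MM$ has a unique zero $\theta(\nu)\in\Theta$, which is analytic in $\nu$.
Let $G(\nu)$ represent evaluation at $\theta(\nu)$.
Then $F(\nu,\zeta)=\zeta(\theta(\nu))$, and
\[
DF(\nu,\zeta)[\dot\nu,\dot\zeta]=\dot\zeta(\theta)+\kappa^\top\dot\nu(\theta),\qquad
\kappa^\top=-\partial\zeta(\theta)\,\partial\nu(\theta)^{-1}.
\]
Thus $DF$ factors through $(\theta,\kappa)\in\R^{2l}$, so $r\le2l$.
By Theorem~\ref{thm:main}, the task has a globally contractive blended dynamics that does not depend on $N$.

\subsection{A Statistic with Singular Data}\label{sec:singular}

Let $U=[-1,1]^2$ and $\bar u=\sum_jq_ju_j$, and consider the common output $y=\sum_jq_j\cos(\bar u^\top u_j)$.
Its first variation with respect to the distribution is the function $\cos(\bar u^\top u)$ of $u$, plus a linear function.
These functions span an infinite-dimensional space as $\bar u$ varies, so no finite list of fixed averages determines $y$.

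For $\bar u\ne0$, the range of the second variation is spanned by the four components of $u$ and $u\sin(\bar u^\top u)$.
For centered data the rank is at most two.
As $\bar u\to0$ along a direction $v$, the range tends to the span of the components of $u$ and $u\,(v^\top u)$, which depends on $v$.
Hence the kernel has no limit at centered data, and an argument based on constant rank cannot cover them.
A design nevertheless exists, as Theorem~\ref{thm:main} guarantees.
Here one can be written down, with $s=(\theta,z)\in\R^2\times\R$:
\[
f(u,s)=\big(u,\ \tfrac14\cos(\theta^\top u)\big),\qquad h(u,s)=4z .
\]

\subsection{Kernel Density Estimation}

Let $k$ be a smooth positive semidefinite kernel, and let $y_i=\sum_jq_jk(u_i,u_j)$.
Take for $b=c$ the feature map into the reproducing kernel Hilbert space of $k$ on $U$, and for $G$ the identity.
Then $F(\nu,\zeta)=\langle\zeta,\nu\rangle$, so $r$ is finite exactly when this space is finite-dimensional.
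For the Gaussian kernel it is not.
Consequently, no family of algorithms \eqref{eq:alg} of bounded load solves this task on all paths to every accuracy in the sense of Definition~\ref{def:solve}.
The absence of a blended dynamics is thus a property of the task, and no other design method of this class can do better.

\section{Conclusion}

For tasks that depend analytically on the distribution of the data, the blended dynamics method is complete.
Whatever continuous initialization-free algorithms can compute at equilibrium with bounded load, one blended dynamics with contractive nodes computes exactly, for all data and all network sizes.
The test is boundedness of the rank \eqref{eq:rank}.
We do not know whether analyticity can be weakened to smoothness, or whether the dimension of a global design can be bounded in terms of the rank alone.

\appendix

\section{Proof of Lemma~\ref{lem:leaf}}

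The case $r=0$ is trivial.
Otherwise some minor of size $r$ is not identically zero, so the regular set is dense.
It is clearly open.

Let $\sigma$ be regular.
Write points as $\sigma+x+t$, with $t\in\ker D^2F(\sigma)$ and $x$ in an $r$-dimensional complement.
At $(x,t)=(0,0)$, the block $F_{xx}$ is invertible and $F_{xt}=0$.
Put $p^0=F_x(0,0)$, solve $F_x(x,t)=p$ for $x=x(p,t)$ near $(p^0,0)$, and define the partial Legendre transform $\hat F(p,t)=F(x(p,t),t)-p\,x(p,t)$.
Then
\[
\hat F_p=-x,\qquad \hat F_t=F_t,\qquad \hat F_{pp}=-F_{xx}^{-1},\qquad
\hat F_{tt}=F_{tt}-F_{tx}F_{xx}^{-1}F_{xt}.
\]
The last expression vanishes because $\rank D^2F\le r$.
Hence $\hat F$, $\hat F_p$, and $\hat F_{pp}$ are affine in $t$.
Since $x(p^0,0)=0$ and $x_t(p^0,0)=-F_{xx}^{-1}F_{xt}=0$, we obtain $x(p^0,t)=0$.
Therefore, for small $t$,
\[
F_x(0,t)=p^0,\qquad F_t(0,t)=F_t(0,0),\qquad F_{xx}(0,t)\,P(t)=I,
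\]
where $P$ is affine.
These analytic identities extend to the convex set $L(\sigma)\cap\Omega$.
The first two show that $DF$ is constant there, and the third that every point $\sigma'$ there is regular.
Constancy of $DF$ gives $\ker D^2F(\sigma)\subset\ker D^2F(\sigma')$, and the two codimensions are equal.
\qed

\section{Proof of Theorem~\ref{thm:finite}}

We need two lemmas.
The first is a substitute for the Noetherian property.
Its proof uses Weierstrass elimination, as in the local theory of \citet{Ramis70}.
Fix a nonprincipal ultrafilter on the positive integers, and say that a property holds for \emph{almost all} $j$ if it holds on a member of the ultrafilter.

\begin{lem}\label{lem:dcc}
Let $L_1,L_2,\dots$ be closed affine subspaces of a complex Hilbert space $E$, of codimension at most $r$, with $\dist(0,L_j)\to0$.
Let $\Omega$ be an open ball about $0$, and let $\mathcal I$ be the set of holomorphic functions on $\Omega$ each of which vanishes on $L_j\cap\Omega$ for almost all $j$.
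Then, for almost all $j$, all members of $\mathcal I$ vanish on $L_j\cap\Omega$.
\end{lem}

\begin{proof}
Let $\pp$ be the set of germs at $0$ that, on some convex neighborhood of $0$, vanish on $L_j$ for almost all $j$.
Every such neighborhood meets $L_j$ in a nonempty convex set when $j$ is large.
By the identity theorem, the choice of neighborhood is immaterial, and a product vanishes on $L_j$ only if one factor does.
Thus $\pp$ is a proper prime ideal.

We use induction on $r$.
If $\pp=\{0\}$, as is the case for $r=0$, there is nothing to prove.
Otherwise, by Lemma~\ref{lem:hilbert}, there is an orthogonal splitting $\sigma=(\tau,\sigma')\in\C\times E'$ for which $\pp$ contains a Weierstrass polynomial $P_0$.
For almost all $j$, $P_0$ vanishes on $L_j$, so $L_j$ is not parallel to the $\tau$-axis.
It then projects isomorphically onto a closed affine subspace $L_j'\subset E'$ of codimension at most $r-1$.
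For the other $j$, put $L_j'=E'$.
The ideal $\pp'$ defined by the $L_j'$ consists of the germs in $\pp$ that do not depend on $\tau$.

Consider the polynomials in $\tau$ that belong to $\pp$ and whose leading coefficient is not in $\pp'$.
One of them is $P_0$.
Let $P_1$ be one of least degree, and let $\delta$ be its leading coefficient.
A polynomial in $\pp$ of smaller degree has all its coefficients in $\pp'$, as is seen by removing leading terms one at a time.

Choose $\rho>0$ and a ball $\Omega'\subset E'$ with $\{|\tau|\le\rho\}\times\Omega'\subset\Omega$, such that the coefficients of $P_0$ and $P_1$ are holomorphic on $\Omega'$ and the roots of $P_0$ satisfy $|\tau|<\rho/2$ there.
For $\varphi\in\mathcal I$, put
\[
Q_0(\tau,\sigma')=\frac1{2\pi\mathrm i}\oint_{|\lambda|=\rho}\frac{\varphi(\lambda,\sigma')\,d\lambda}{P_0(\lambda,\sigma')(\lambda-\tau)} .
\]
By Cauchy's formula, $\varphi-Q_0P_0$ is a polynomial in $\tau$.
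Multiplying it by a power of $\delta$ and dividing by $P_1$ gives
\begin{equation}\label{eq:division}
\delta^k\varphi=\delta^kQ_0P_0+Q_1P_1+\sum_{i<\deg P_1}\varphi_i(\sigma')\tau^i\qquad\text{on }\{|\tau|<\rho\}\times\Omega'.
\end{equation}
The last sum belongs to $\pp$, so each $\varphi_i$ belongs to $\pp'$.
Each $\varphi_i$ is holomorphic on the ball $\Omega'$, which does not depend on $\varphi$.

By the induction hypothesis, for almost all $j$, the $\varphi_i$ arising from all $\varphi\in\mathcal I$ vanish on $L_j'\cap\Omega'$.
For almost all $j$, moreover, $L_j$ meets the domain of \eqref{eq:division}, $P_0$ and $P_1$ vanish on it, and $\delta$ does not vanish identically on it.
For these $j$, \eqref{eq:division} and the identity theorem show that every $\varphi\in\mathcal I$ vanishes on $L_j\cap\Omega$.
\end{proof}

\begin{lem}\label{lem:division}
Let $\pi:Z\to P$ be a proper holomorphic map from a reduced finite-dimensional complex space to an open set $P\subset\C^M$.
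Let $\gamma:Z\to\mathcal L(E,\C^k)$ be such that $\gamma(\cdot)e$ is holomorphic for every $e\in E$.
Then, for every $p^0\in P$, there are a neighborhood $P'$ of $p^0$, a finite-dimensional subspace $V\subset E$, and a holomorphic map $\alpha:P'\to\mathcal L(E,V)$ such that
\[
\gamma(z)\,\alpha(\pi(z))=\gamma(z),\qquad\forall z\in\pi^{-1}(P').
\]
\end{lem}

\begin{proof}
The maps $\gamma(\cdot)e$ are sections of the direct image of the sheaf of holomorphic maps $Z\to\C^k$.
By part 4 of Lemma~\ref{lem:scv}, there are $e_1,\dots,e_J$ and a polydisc about $p^0$ on which, for every $e$, the equation
\begin{equation}\label{eq:generate}
\gamma(z)e=\sum_{j=1}^J\alpha_j(\pi(z))\,\gamma(z)e_j
\end{equation}
has a holomorphic solution $(\alpha_j)$.
On a smaller polydisc $P'$, it therefore has a solution in the Hilbert space of square-integrable holomorphic maps $P'\to\C^J$.
Point evaluations are continuous on this space, so the solutions for $e=0$ form a closed subspace.
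Let $\alpha^e$ be the unique solution orthogonal to this subspace.
The map $e\mapsto\alpha^e$ is linear and has a closed graph, so it is bounded.
Then $\alpha(p)e:=\sum_j\alpha_j^e(p)e_j$ is locally bounded as an operator, and holomorphic in $p$ for each $e$.
Hence $\alpha$ is holomorphic, and \eqref{eq:generate} is the claimed identity.
\end{proof}

We turn to the theorem.
Take $\sigma^0=0$, let $\Omega$ be a small open ball about $0$, and write $g=DF$ and $B=D^2F$.
Let $r$ be the maximal rank of $B$ on $\Omega$, which we may assume positive.
By Lemma~\ref{lem:leaf}, shrinking $\Omega$ does not change $r$.
For regular $\sigma$, the range $R(\sigma)\subset E^*$ of $B(\sigma)$ is the annihilator of $\ker B(\sigma)$, by symmetry.
We call the sets $L(\sigma)$ leaves.

\medskip\noindent\emph{Step 1: a subspace that is uniformly transversal to the leaves.}
We claim that, after shrinking $\Omega$, there are a finite-dimensional $V\subset E$ and $C>0$ with
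\begin{equation}\label{eq:trans}
\|\xi\|\le C\,\|\xi|_V\|\qquad\text{for all regular }\sigma\in\Omega\text{ and all }\xi\in R(\sigma).
\end{equation}
Choose $e_1,\dots,e_r$ so that the holomorphic map
\[
\omega(\sigma):=B(\sigma)e_1\wedge\dots\wedge B(\sigma)e_r
\]
into the Hilbert space $\bigwedge^rE^*$ is not identically zero.
Suppose the claim fails.
Then we can choose inductively regular points $\sigma_j\to0$ and unit vectors $\xi_j\in R(\sigma_j)$ whose orthogonal projection onto $R(\sigma_1)+\dots+R(\sigma_{j-1})$ has norm less than $4^{-j}$.
Since $R$ is continuous on the regular set, we may also require $\omega(\sigma_j)\ne0$.

Let $\omega_j=\omega(\sigma_j)/\|\omega(\sigma_j)\|$.
Up to a phase, $\omega_j$ is the wedge product of an orthonormal basis of $R(\sigma_j)$ that starts with $\xi_j$.
Hadamard's inequality gives $|\langle\omega_j,\omega_i\rangle|\le4^{-j}$ for $i<j$.
The Gram matrix of the $\omega_j$ thus differs from the identity by less than $1/2$ in Hilbert--Schmidt norm, so it is invertible on $\ell^2$.
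Hence there are bounded functionals $\beta_j$ with $\beta_j(\omega_j)=1$ and $\beta_j(\omega_i)=0$ for $i\neq j$.

By Lemma~\ref{lem:leaf}, $\omega$ maps $L(\sigma_i)\cap\Omega$ into $\C\omega_i$.
So $\beta_j\circ\omega$ vanishes on $L(\sigma_i)\cap\Omega$ for all $i\ne j$, but not for $i=j$.
This holds for every $j$, which contradicts Lemma~\ref{lem:dcc} and proves \eqref{eq:trans}.

Write $\sigma=(x,z)\in V\times V^\perp$.
By \eqref{eq:trans}, for regular $\sigma$ the set $\ell(\sigma):=L(\sigma)\cap V$ is an affine subspace of $V$ of codimension $r$.
Also by \eqref{eq:trans}, the functional $\xi|_V\mapsto\xi(z)$ on $R(\sigma)|_V$ has norm at most $C\|z\|$.
It is therefore given by some $v\in V$ with $\|v\|\le C\|z\|$, and $z-v\in\ker B(\sigma)$.
Thus
\begin{equation}\label{eq:near}
x':=x+v\in\ell(\sigma),\qquad\|x'-x\|\le C\|z\|.
\end{equation}
Whenever $x'\in\Omega$, Lemma~\ref{lem:leaf} shows that $x'$ is regular, $\ell(x')=\ell(\sigma)$, and $g(x')=g(\sigma)$.
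In particular $V\cap\Omega$ contains regular points, and we now choose $e_1,\dots,e_r$ so that $\omega\not\equiv0$ on $V\cap\Omega$.

\medskip\noindent\emph{Step 2: polynomial equations for $\ell(\sigma)$.}
Let $\Gr$ be the Grassmannian of $r$-dimensional spaces of affine functions on $V$, embedded in $\mathbb P^l$ by Pl\"ucker coordinates $w\in\C^{l+1}$.
We identify an affine subspace of codimension $r$ with the space of affine functions that vanish on it.
Let $\Gr_0\subset\Gr$ be the compact set of subspaces through $0$.
We claim the following.

\begin{quote}
For each $[w^0]\in\mathbb P^l\setminus\Gr_0$, there is a homogeneous polynomial $Q(\sigma,w)$ in $w$, with coefficients holomorphic near $\sigma=0$, such that $Q(0,w^0)\ne0$ and $Q(\sigma,\cdot)$ vanishes at $\ell(\sigma)$ for all regular $\sigma$ near $0$.
\end{quote}

Let $\Gamma^\circ$ be the set of pairs $(\sigma,w)$ with $\sigma$ regular and $w$ on the line in $\C^{l+1}$ that represents $\ell(\sigma)$.
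Where $\omega(\sigma)\ne0$, this line is spanned by the wedge product $\hat\omega(\sigma)$ of the affine functions $x'\mapsto(B(\sigma)e_i)(x'-\sigma)$, and $\hat\omega$ is holomorphic on $\Omega$.
The same description, with other $e_i$, holds near any regular point.
Hence $\Gamma^\circ$ is a holomorphic line bundle over the regular set, and a submanifold of codimension $l$.
Let $\Gamma$ be its closure in $\Omega\times\C^{l+1}$.

For a finite-dimensional subspace $X\supset V$, let $\Gamma_X$ be the closure of the part of $\Gamma^\circ$ over $X$.
It is the closure of $\{w\wedge\hat\omega(\sigma)=0\}\setminus\{\omega(\sigma)=0\}$ in $(X\cap\Omega)\times\C^{l+1}$, so it is analytic of pure codimension $l$.
The key property is
\begin{equation}\label{eq:slice}
\Gamma\cap\{z=0\}=\Gamma_V .
\end{equation}
Indeed, if $(\sigma_j,w_j)\in\Gamma^\circ$ converges to a point of $\Gamma$ with $z=0$, then by \eqref{eq:near} the points $(x_j',w_j)$ eventually lie in $\Gamma^\circ$ and have the same limit.

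Since $x\in\ell(x)$ for regular $x\in V$, every point $(0,w)\in\Gamma_V$ with $w\ne0$ has $[w]\in\Gr_0$.
So the line through $(0,w^0)$ meets $\Gamma_V$ only at the origin.
By part 2 of Lemma~\ref{lem:scv}, this line lies in an $l$-dimensional subspace $S\subset V\times\C^{l+1}$ such that $0$ is isolated in $S\cap\Gamma_V$.
Choose a complement $T$ of $S$ in $V\times\C^{l+1}$, and use coordinates $(t,z,\kappa)\in T\times V^\perp\times S$.
By \eqref{eq:slice}, for small $\delta$ the origin is the only point of $\Gamma$ with $t=0$, $z=0$, and $\|\kappa\|\le\delta$.
Since $\Gamma$ is closed and the sphere $\|\kappa\|=\delta$ is compact, there is a ball $D$ about $0$ in $T\times V^\perp$ such that $\Gamma$ does not meet $D\times\{\|\kappa\|=\delta\}$.

We work in $D\times\{\|\kappa\|<\delta\}$.
Each $\Gamma_X$ projects properly to $D\cap\{z\in X\}$, so it is a branched covering, with sheets $\kappa_1,\dots,\kappa_{k_X}$.
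Fix a linear functional $\beta$ on $S$ with $\beta(0,w^0)\ne0$, and put
\[
\Psi_X(t,z,\kappa):=\prod_{i=1}^{k_X}\beta\big(\kappa-\kappa_i(t,z)\big).
\]
By part 3 of Lemma~\ref{lem:scv}, this function is holomorphic.
It vanishes on $\Gamma_X$, is bounded by $(2\delta\|\beta\|)^{k_X}$, and satisfies $\Psi_X(0,0,\kappa)=\beta(\kappa)^{k_X}$.

These functions are compatible.
To see this, choose $t^0$ such that all points of $\Gamma_V$ over $(t^0,0)$ are unramified and belong to $\Gamma^\circ$, which excludes only a nowhere dense set.
At these points the tangent space of $\Gamma^\circ$ is complementary to $S$, so $\Gamma^\circ$ is locally a holomorphic graph over $D$.
By \eqref{eq:slice} and the closedness of $\Gamma$, over a neighborhood of $(t^0,0)$ in $D$ the set $\Gamma$ consists of exactly these $k_V$ graphs.
Hence $k_X=k_V$ for all $X$, and by the identity theorem $\Psi_{X'}$ restricts to $\Psi_X$ when $X\subset X'$.

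By Lemma~\ref{lem:hilbert}, the $\Psi_X$ define one holomorphic function $\Psi$, which vanishes on $\Gamma^\circ$.
As in Cartan's proof of Chow's theorem, expand $\Psi$ near the origin into homogeneous polynomials in $w$.
Since $\Gamma^\circ$ is invariant under scaling of $w$, every term vanishes on $\Gamma^\circ$.
The term of degree $k_V$ takes the value $\beta(0,w^0)^{k_V}\neq0$ at $(0,w^0)$.
This proves the claim.

\medskip\noindent\emph{Step 3: $g$ factors through a finite-dimensional map.}
By Hilbert's basis theorem, finitely many of the polynomials $Q(0,\cdot)$ already have all their common zeros in $\Gr_0$.
Let $p(\sigma)\in\C^M$ be the list of coefficients of the corresponding polynomials $Q(\sigma,\cdot)$.
For $p\in\C^M$, let $Z_p\subset\Gr$ be the common zero set of the polynomials with coefficients $p$.

Let $\mathcal U\subset\Gr$ be the open set of affine subspaces that meet $\Omega$.
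It contains $\Gr_0$, and its complement is compact.
Hence $Z_p\subset\mathcal U$ for all $p$ in a neighborhood $P$ of $p(0)$.
Define
\[
Y:=\{\ell\in\mathcal U: g\text{ is constant on }\ell\cap\Omega\},
\]
and let $\hat g(\ell)\in E^*$ be this constant.
Near any member of $\mathcal U$, an open piece of $\ell\cap\Omega$ can be parametrized as $x(\ell,\lambda)$, holomorphically in $\ell$.
There $Y$ is given by the equations $\big(g(x(\ell,\lambda))-g(x(\ell,0))\big)(e)=0$ for all $\lambda$ and $e$.
So $Y$ is a closed analytic subset of $\mathcal U$, and $\hat g(\cdot)(e)$ is holomorphic on it.

It follows that $Z:=\{(p,\ell):p\in P,\ \ell\in Y\cap Z_p\}$ is a closed analytic subset of $P\times\Gr$, and hence proper over $P$.
Lemma~\ref{lem:division} gives a finite-dimensional $V_1$ and a holomorphic $\alpha(p)\in\mathcal L(E,V_1)$ with $\hat g(\ell)\alpha(p)=\hat g(\ell)$ on $Z$, for $p$ near $p(0)$.
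For regular $\sigma$ near $0$, Steps 1 and 2 show that $(p(\sigma),\ell(\sigma))\in Z$ and $\hat g(\ell(\sigma))=g(\sigma)$.
Therefore
\[
g(\sigma)=g(\sigma)|_{V_1}\circ\alpha(p(\sigma)),
\]
and by continuity this holds for all $\sigma$ near $0$.
In other words, $g=\tilde g\circ\theta$, where $\theta(\sigma):=(p(\sigma),g(\sigma)|_{V_1})$ takes values in some $\C^{k}$ and $\tilde g(p,\xi):=\xi\circ\alpha(p)$.
Both maps are holomorphic.

\medskip\noindent\emph{Step 4: conclusion.}
Define $\gamma(\theta)\in\mathcal L(E,\C^k)$ by $\gamma(\theta)e=\big(\partial_i\tilde g(\theta)(e)\big)_{i=1}^k$.
By the chain rule and the symmetry of $B$,
\[
B(\sigma)[e,e']=\big(D\theta(\sigma)e'\big)^\top\gamma(\theta(\sigma))\,e .
\]
Lemma~\ref{lem:division}, with $\pi$ the identity, gives a finite-dimensional $V_2$ and a holomorphic $\alpha'(\theta)\in\mathcal L(E,V_2)$ with $\gamma\alpha'=\gamma$ near $\theta(0)$.
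Then $A(\sigma):=\alpha'(\theta(\sigma))$ satisfies $B(\sigma)[A(\sigma)e,e']=B(\sigma)[e,e']$ for all $e$ and $e'$.
\qed

\section{Proof of Lemma~\ref{lem:inv}}

Apply Theorem~\ref{thm:finite} to the complexification of $F$ at each point of $\MM\times\{0\}$.
The rank bound persists, because the minors of size $r+1$ vanish identically.
At real points $D^2F$ is real, so for real $e$ we may replace $A(\sigma)e$ by its real part.

By compactness, $\MM\times\{0\}$ is covered by finitely many open balls with the following property.
On the $j$-th ball with its radius doubled, which lies in $\OO\times\HH'$, there is a real analytic solution $A_j$ of $D^2F\,A_j=D^2F$ that is bounded, has a bounded derivative, and has range in a fixed finite-dimensional space.
Let $\chi_j$ be a smooth radial cutoff that equals one on the $j$-th ball and is supported in its double.
Put
\[
\bar A:=\sum_j\chi_j\prod_{i<j}(1-\chi_i)\,A_j .
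\]
The coefficients sum to one on the union of the balls.
Hence $D^2F\,\bar A=D^2F$ on the $\rho$-neighborhood of $\MM\times\{0\}$, for some $\rho>0$.

For regular $\sigma$ in this neighborhood, Lemma~\ref{lem:leaf} gives
\[
DF\big(\sigma+\bar e-\bar A(\sigma)\bar e\big)=DF(\sigma)
\]
whenever the argument on the left lies in $\OO\times\HH'$.
Since $\bar A$ is continuous and the regular points are dense, the identity holds at the other points of the neighborhood as well.
Take $\sigma=(\nu,0)$ and $\bar e=(e,0)$, and let $A(\nu)e$ be the $\HH$-component of $\bar A(\sigma)\bar e$.
Since $\partial F/\partial\zeta=G$, the $\zeta$-component of the identity is \eqref{eq:inv}.
\qed

\section{Proof of Theorem~\ref{thm:main}}

That (c) implies (d) was shown in Section~\ref{sec:main}.

\medskip\noindent\emph{(d) implies (a) and (b).}
On the path, run
\[
z_i^+=a_if(u_i,s_i)+z_{i+1},\qquad \alpha_i^+=a_i+\alpha_{i+1},\qquad
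s_1^+=\frac{z_1}{\max\{\alpha_1,a_1\}},\qquad s_i^+=s_{i-1}\quad(i\ge2),
\]
with $z_{N+1}=0$, $\alpha_{N+1}=0$, and outputs $h(u_i,s_i)$.
The load is $2n+1$.
From any initial state we have $s_1[t]=\sum_iq_if(u_i,s_1[t-2i])$ for large $t$.
By \eqref{eq:contr}, $\|s_1[t]-s^*\|$ is at most half of its maximum over the preceding $2N$ steps.
So all states converge to a unique equilibrium, which is continuous in the data and has exact outputs.

\medskip
For the remaining implications, attach to each agent a real multiplier $\lambda_i$, used only in the analysis.
Then
\begin{equation}\label{eq:lagr}
\sum_i\lambda_iy_i=F\Big(\mu,\ \sum_i\lambda_ic(u_i)\Big).
\end{equation}
The next lemma is a version of the bound of \citet{Abelson80} for approximate continuous algorithms.
It combines the rectangle property of equilibrium messages \citep{HR06} with the use of Borsuk's theorem familiar from approximation theory \citep{DHM89}.

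\begin{lem}\label{lem:cut}
Fix a link of the path.
Let the data, weights, and multipliers on its left be $C^2$ functions of a vector $v$ near $0$, and those on its right $C^2$ functions of a vector $v'$ near $0$.
Let $J(v,v')$ be the value of \eqref{eq:lagr}.
If $\rank J_{vv'}(0,0)>d$, then there is $\epsilon>0$ such that no algorithm of load at most $d$ solves the task to accuracy $\epsilon$.
\end{lem}

\begin{proof}
After linear substitutions we may assume $v,v'\in\R^{d+1}$ and $J_{vv'}(0,0)=I$.
For small $\delta$ and $\|v\|=\delta$,
\begin{equation}\label{eq:mixed}
J(v,v)+J(-v,-v)-J(v,-v)-J(-v,v)=\int_{-1}^1\!\int_{-1}^1v^\top J_{vv'}(\tau v,\tau'v)\,v\,d\tau\,d\tau'\ge2\delta^2 .
\end{equation}
Consider an algorithm of load at most $d$ and accuracy $\epsilon$, and its continuous equilibrium for the parameters $(v,v)$.
The messages on the link form a continuous function of $v$ with values in $\R^d$.
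By Lemma~\ref{lem:BU}, they coincide for some pair $\pm v$ with $\|v\|=\delta$.

The left part of either of these two equilibria, joined to the right part of either, is then an equilibrium for the corresponding parameters $(\pm v,\pm v)$.
By Definition~\ref{def:solve}(i), the outputs at all four equilibria are accurate to $\epsilon$.
Each term $\lambda_i\hat y_i$ depends on only one of the two signs, so the left side of \eqref{eq:mixed} vanishes when $y_i$ is replaced by $\hat y_i$.
Hence $2\delta^2\le4\epsilon\max\sum_i|\lambda_i|$, with the maximum over $\|v\|,\|v'\|\le\delta$.
This fails for small $\epsilon$.
\end{proof}

We also use the following observation.
A minor of $D^2F$ that is not identically zero is nonzero at some point
\begin{equation}\label{eq:atomic}
\sigma=\Big(\sum_{j=1}^M\pi_jb(u^j),\ \sum_{j=1}^M\lambda^jc(u^j)\Big),\qquad\pi_j\ge0,\quad\sum_j\pi_j=1,
\end{equation}
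with all $u^j$ in the interior of $U$.
Indeed, such points without the constraint $\pi_j\ge0$ are dense by Assumption~\ref{ass:task}.
For fixed $u^1,\dots,u^M$, the parameters $(\pi,\lambda)$ with $\sum_j\pi_j=1$ and $\sigma\in\OO\times\HH'$ form a convex relatively open set $\Sigma$.
The part of $\Sigma$ with $\pi\ge0$ has nonempty relative interior, so the identity theorem applies.

\medskip\noindent\emph{(a) implies (c).}
Suppose $r>d$.
The vectors $(Db(u)v,0)$ and $(0,c(u))$, with $u$ interior, span a dense subspace of $\HH\times\HH'$.
So some minor of size $d+1$ formed from such vectors $\xi_i,\xi_j'$ is nonzero at a point \eqref{eq:atomic}.

For each $\xi_i$, place a probe agent at the left end of the path, holding the corresponding $u$ and the multiplier zero.
Do the same for each $\xi_j'$ at the right end.
Give the other agents the data $u^j$ in proportions that tend to $\pi_j$ as $N\to\infty$.
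For each $j$, give one agent with datum $u^j$ the multiplier $\lambda^j$, and set the remaining multipliers to zero.
The argument of $F$ in \eqref{eq:lagr} tends to $\sigma$, so the minor is nonzero there for large $N$.

Let each probe vary one scalar, namely its datum along $v$ or its multiplier, according to the type of its vector.
The argument of $F$ is a sum of single-agent terms.
Hence $J_{vv'}(0,0)$ is the matrix of the minor, with some rows and columns divided by $N$.
It has rank $d+1$, and Lemma~\ref{lem:cut} contradicts (a).
Thus $r\le d$.

\medskip\noindent\emph{(b) implies (c).}
Suppose $r=\infty$.
By density, we can choose $u^1,\dots,u^M$ so that $F$, as a function of $(\pi,\lambda)\in\Sigma$ through \eqref{eq:atomic}, has a maximal Hessian rank $k$ as large as we wish.
Among the points of rank $k$ with $\pi\ge0$, take one with the fewest nonzero coordinates.

As in Carath\'eodory's theorem, this point has at most $k+1$ nonzero coordinates.
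Otherwise, the directions supported on those coordinates and preserving $\sum_j\pi_j$ form a space of dimension greater than $k$, which contains a nonzero kernel vector of the Hessian.
Move along this vector, or its negative, until a first coordinate vanishes.
The constraint $\pi\ge0$ is kept, and by Lemma~\ref{lem:leaf} the rank remains $k$.
This contradicts minimality.

The corresponding point $\sigma=(\mu,\zeta)$ is therefore produced by $k+1$ agents with nonnegative weights of sum one.
At $\sigma$, some minor of size $k$ formed from the vectors $(b(u^j)-\mu,0)$ and $(0,c(u^j))$ is nonzero.
Add $k$ probes at the left end for its rows and $k$ probes at the right end for its columns.
Each probe holds the corresponding $u^j$, has weight and multiplier zero, and varies its weight or its multiplier according to the type of its vector.
For two probes that vary their weights,
\[
\frac{\partial\mu}{\partial a_i}=b(u_i)-\mu,\qquad
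\frac{\partial^2\mu}{\partial a_i\partial a_j}=-\big(b(u_i)-\mu\big)-\big(b(u_j)-\mu\big).
\]
All other mixed derivatives of the argument of $F$ vanish.
Hence $J_{vv'}(0,0)$ differs from the matrix of the minor by a matrix of rank at most two, and its rank is at least $k-2$.
This remains true when the zero weights are made slightly positive.
The path has $N=3k+1$ nodes, and by Lemma~\ref{lem:cut}, sufficiently small $\epsilon$ requires a load of at least $k-2=(N-7)/3$.
Since $k$ is arbitrarily large, (b) fails.
\qed

\section{Proof of Corollary~\ref{cor:multi}}

Let $M=\sup\|f\|$ and $e[t]=\max_i\|x_i[t]-s^*\|$.
Both $x_i[1]$ and $s^*$ are convex combinations of values of $f$, so $e[1]\le2M$.
Moreover,
\[
x_i[t+1]-s^*=\sum_j[W^{K-1}]_{ij}\big(f(u_j,x_j[t])-f(u_j,s^*)\big)+\sum_j\big([W^{K-1}]_{ij}-q_j\big)f(u_j,s^*).
\]
By \eqref{eq:contr}, $e[t+1]\le e[t]/2+M\delta_K$, and so $e[t]\le4M\,2^{-t}+2M\delta_K$ for $t\ge1$.
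The bound follows because $h$ is Lipschitz in $s$ and $h(u_i,s^*)=y_i$.
Finally, $\delta_K\to0$ by the Perron--Frobenius theorem.
\qed

\end{document}
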